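# HOW STRICT MUST A FILTER BE? SHARP ANGLE CONDITIONS FOR SQP-FILTER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li [11] replaced the quadrant forbidden by a filter entry with a cone whose half-angle $\theta(h)\in[\pi/4,\pi/2)$ depends on the constraint violation $h$. We determine how any nondecreasing angle function governs the trust-region SQP-filter method with bounded model Hessians and globally solved subproblems. Put $s=\cot(\theta-\pi/4)$. Every accumulation point of a bounded run is guaranteed to be a KT point or to fail MFCQ if and only if $h\,s(h)\to0$ as $h\to0$. Under uniform bounds and a uniform MFCQ, with a restoration counted as one iteration, an explicit integral of $s$ gives the worst-case number of iterations needed to reach an $\varepsilon$-KT point, up to constant factors in this number and in $\varepsilon$. The order is $\varepsilon^{-2}$ only if the filter makes a fixed penalty function monotone. It is $\varepsilon^{-2}\log(1/\varepsilon)$ for constant angles strictly between $\pi/4$ and an explicit critical angle, and $\varepsilon^{-2-2\alpha}$ for $s\asymp h^{-\alpha}$, $0<\alpha\le1$. A further necessary and sufficient condition, which is $\alpha<1/2$ for powers, decides whether the total number of iterates that are not $\varepsilon$-KT has a uniform bound.

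*Mathematics subject classification:* 65K05, 90C30, 90C55, 90C60.
*Key words:* Nonlinear programming, Sequential quadratic programming, Filter, Global convergence, Worst-case complexity, Maratos effect.

## 1. Introduction

We study acceptance tests for SQP methods applied to

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\ge0\ (i\in\mathcal I),\tag{1.1}$$

where all functions are twice continuously differentiable on $\mathbb R^n$. We write $g=\nabla f$, $L(x,\lambda)=f(x)-\lambda^Tc(x)$ and

$$h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{-c_i(x),0\}.$$

Multipliers always satisfy $\lambda_{\mathcal I}\ge0$. The values at the iterate $x_k$ are $f_k,g_k,h_k$, and $\|\cdot\|$ is the maximum norm. KT stands for Kuhn–Tucker, and MFCQ for the Mangasarian–Fromovitz constraint qualification.

Fletcher and Leyffer [7] introduced the filter as a substitute for a penalty function. Fletcher, Leyffer and Toint [8] proved that an infinite bounded run of their method has *some* feasible accumulation point that is a KT point or fails MFCQ. Li [11] argued that a permissive filter can be slow, and introduced an angle that interpolates between the filter and a penalty function. The method of [11] is strict for large $h$. For small $h$ it uses the ordinary filter, with a second QP step against the Maratos effect.

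This raises the question of what strictness gains, and where it is needed. We answer it by necessary and sufficient conditions and by matching complexity bounds. All of them depend only on the angle near $h=0$, so strictness far from feasibility improves none of them. A fixed tilt near feasibility makes all regular accumulation points stationary and, under uniform regularity, lowers the worst-case order from $\varepsilon^{-4}$ to $\varepsilon^{-2}\log(1/\varepsilon)$. For regular equality-constrained problems, we also show that a sufficiently small tilt is compatible with superlinear convergence.

Tilted boundaries also occur in the corner rules of [7] and in the flexible penalty function of Curtis and Nocedal [4]. Stationarity of all accumulation points was obtained for inexact-restoration filter methods, under further conditions on the steps, in [9, 10]. Complexity bounds are known for SQP with a merit function, where the order is $\varepsilon^{-2}$ [5], and for a trust funnel [6]. Fast local convergence of other modified filters is proved in [13, 14]. We know of no published result that relates the angle of a filter to its limit points or its complexity.

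Section 2 recalls Li's test, and Section 3 introduces the quantities that control it. Section 4 gives the algorithm and the positive results. Section 5 proves the converses.

## 2. Li's Filter with a Variable Angle

Fix $0<\gamma<\beta<1$ and a nondecreasing function $\theta:(0,\infty)\to[\pi/4,\pi/2)$. The slope

$$s(t)=\cot(\theta(t)-\pi/4)\in(1,\infty]$$

is nonincreasing. We put $s(0)=\lim_{t\downarrow0}s(t)$. Conditions (3.1)–(3.2) of [11] can then be written as follows.

**Definition 2.1.** *A pair $(h,f)$ is acceptable to $(t,\varphi)$ if*

$$f+\gamma h\le\varphi+\max\{s(t)(\beta t-h),\ (\beta t-h)/s(t)\}.\tag{2.1}$$

*For $s(t)=\infty$ this means the test of [8]: $h\le\beta t$ or $f+\gamma h\le\varphi$.*

A point $x$ is tested through its pair $(h(x),f(x))$. Four properties follow directly.

- **(P1)** Lowering $h$ or $f$ preserves acceptability.
- **(P2)** If $f+2h\le\varphi$, the pair is acceptable.
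- **(P3)** An acceptable pair with $h>\beta t$ satisfies $f\le\varphi-\gamma h$.
- **(P4)** For $t>0$, an acceptable pair satisfies $f\le\varphi+\beta t\,s(t)$. If $h=0$, this condition is also sufficient.

## 3. The Main Idea

By (P4), an entry with violation $t$ allows the objective to rise again by about $t\,s(t)$. The objective will be bounded, so we truncate this height and define

$$\bar s(t)=\min\{s(t),1/t\},\qquad \omega(t)=t\,\bar s(t),\qquad \Omega(t)=\sup_{0<t'\le t}\omega(t'),$$

$$J(\tau)=\bar s(\tau)+\int_\tau^1\bar s(t)\,\frac{dt}t\qquad(0<\tau\le1).$$

The function $\bar s$ is nonincreasing, $J\ge1$, and $\omega(t)\ge t$ for $t\le1$.

A filter has room for about $1/t$ entries with violation near $t$, and each can undo a descent of size $\omega(t)$. Thus $J(\tau)$ measures the descent that can be undone by entries above level $\tau$. Section 5 shows that these losses can all occur in one run.

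There is one exception. Moving from violation $0$ to violation $t$ requires a decrease of $\mu t$ in $f$, where

$$\mu=\gamma+1/s(0),$$

while moving back permits an increase of at most $\beta s(0)t$.

**Definition 3.1.** *The filter is penalty-like if $\beta s(0)\le\mu$, and proper otherwise.*

For a penalty-like filter, (2.1) gives

$$f+\mu h\le f+\big(\gamma+1/s(t)\big)h\le\varphi+\beta s(t)t\le\varphi+\mu t.\tag{3.1}$$

Hence the penalty function $f+\mu h$ cannot increase.

**Example 3.2.** For $\beta=0.99$ and $\gamma=0.01$, a constant angle is penalty-like exactly when $s\le1/0.99$, that is, when $\theta$ is at least about $89.7^\circ$.

## 4. The Algorithm and Its Convergence Results

### 4.1 The Algorithm

Given a symmetric matrix $B_k$, let $QP(x,\rho)$ be the problem of minimizing $\Psi(d)=g(x)^Td+\frac12d^TB_kd$ subject to $\|d\|\le\rho$ and the constraints of (1.1) linearized at $x$. The filter is a set of indices $j$, called entries, each representing the pair $(h_j,f_j)$.

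**Algorithm 4.1.**

*Step 0.* Choose $\sigma\in(0,1)$, $\delta\in[0,1]$, $\rho^0\ge1$, $u\ge1$ and $x_0$ with $h_0\le u$. Start with an empty filter and $k=0$.

*Step 1.* Stop if $x_k$ is a KT point. Otherwise choose $B_k$ and set $\rho=\rho^0$.

*Step 2.* If $QP(x_k,\rho)$ is consistent, go to Step 3. Otherwise add $k$ to the filter and call a restoration phase for a point $x_{k+1}$ that has $h_{k+1}\le u$ and is acceptable to all entries. Stop if this fails. Otherwise increase $k$ and go to Step 1.

*Step 3.* Let $d$ be a global solution, $\Delta\Psi=-\Psi(d)$ and $z=x_k+d$. The point $z$ *passes* if $h(z)\le u$, it is acceptable to $(h_k,f_k)$ and to all entries, and

$$\Delta\Psi\le\delta h_k\quad\text{or}\quad f_k-f(z)\ge\sigma\Delta\Psi.$$

*Step 4 (optional).* If $z$ does not pass and $QP(x_k+d,\rho)$ has a solution $\hat d$, apply the same test, with the same $\Delta\Psi$, to $z=x_k+d+\hat d$.

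*Step 5.* If no point has passed, halve $\rho$ and go to Step 2. Otherwise set $x_{k+1}=z$ and $\rho_k=\rho$, and add $k$ to the filter if $\Delta\Psi\le\delta h_k$. Increase $k$ and go to Step 1.

With $\theta\equiv\pi/4$, $\delta=0$ and no Step 4, this is the method of [8]. The angle and the second step come from [11]. Unlike [11], we keep a single filter, delete no entries, and do not prescribe BFGS matrices. Except in Theorem 4.9, the value of $\delta$ and the use of Step 4 are arbitrary.

An iteration that creates no entry is called *f-type*. Such an iteration decreases $f$.

### 4.2 Convergence and Complexity

**Assumption 4.2.** *There is $M\ge1$ such that, for all $k$ and $\|d\|\le1$,*

$$|f_k|\le M,\qquad\|g_k\|_1\le M,\qquad|d^TB_kd|\le M\|d\|^2,$$

$$|f(x_k+d)-f_k-g_k^Td|\le\tfrac12M\|d\|^2,\qquad\|c(x_k+d)-c(x_k)-\nabla c(x_k)^Td\|_1\le M\|d\|^2.$$

This holds whenever $\{x_k\}$ and $\{B_k\}$ are bounded, and it is in force throughout this section. Put $P(x,\lambda)=\sum_{i\in\mathcal I}\lambda_i\max\{c_i(x),0\}$. For the complexity bounds we also need the following.

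**Assumption 4.3.** *Every iterate $x$ with $h(x)\le1/M$ satisfies*

$$\|\lambda\|\le M\big(\|\nabla c(x)\lambda\|_1+P(x,\lambda)\big)\quad\text{for all multipliers }\lambda.\tag{4.1}$$

Inequality (4.1) holds for some $M$ near any feasible point satisfying MFCQ. Otherwise, normalized multipliers would accumulate at a nonzero multiplier with $\nabla c\,\lambda=0$ and $P=0$, which MFCQ excludes.

For $0<\varepsilon\le1$, define

$$\chi_\varepsilon(x)=\min_\lambda\{\varepsilon\|\nabla_xL(x,\lambda)\|_1+P(x,\lambda)\}.$$

We call $x$ an *$\varepsilon$-KT point* if $h(x)\le\varepsilon^2$ and $\chi_\varepsilon(x)\le\varepsilon^2$. Taking suprema over all runs that satisfy Assumptions 4.2 and 4.3 with a given $M$, let

- $N_1(\varepsilon)$ be the worst-case number of iterations completed before an $\varepsilon$-KT point is reached or the run stops;
- $N_\infty(\varepsilon)$ be the worst-case total number of iterations completed from points that are not $\varepsilon$-KT.

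A restoration phase counts as one iteration. Generic positive constants $K,\kappa$ depend only on $M$, $\theta$ and the parameters of the algorithm. We also fix

$$\kappa_1=\frac{\sigma(1-\sigma)}{16M},\qquad\kappa_2=\frac{\sigma\beta}{64M^2},\qquad\nu=\frac{\kappa_1^2\varepsilon^2}{M^3}.$$

By (P4) and the bound on $f$, every entry $j$ satisfies

$$f_k\le f_j+2M\omega(h_j)\qquad(k>j).\tag{4.2}$$

Call $k$ a *descent index* if $h_k\le\nu$, $\chi_\varepsilon(x_k)>\varepsilon^2$, and either $h_k=0$ or (4.1) holds at $x_k$.

**Lemma 4.4.** *Let $k$ be a descent index. Let $l\le k$ be such that iterations $l,\dots,k-1$ are f-type, and put $G=f_l-f_k$. Suppose that $0<r\le\kappa_1\varepsilon$ and that each entry $j<k$ satisfies*

$$\bar s(h_j)r^2\le\kappa_2(G+\varepsilon r)\qquad\text{or}\qquad\omega(h_j)\le\kappa_2\varepsilon r.\tag{4.3}$$

*Then iteration $k$ is f-type, $\rho_k>r/2$, and*

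$$f_k-f_{k+1}\ge\tfrac14\sigma\varepsilon\min\{\rho_k,\kappa_1\varepsilon\}\ge\tfrac18\sigma\varepsilon r.\tag{4.4}$$

*Proof.* Put $r'=\max\{r,\sqrt{h_k/M}\}\le\kappa_1\varepsilon$, and let $\rho$ be the radius $2^{-i}\rho^0$ in $(r'/2,r']$. Multiplying the bounds $\sqrt{h_k}\le\sqrt\nu$ and $\sqrt{h_k}\le2\rho\sqrt M$ gives $M^2h_k\le\varepsilon\rho/8$.

For any multiplier, write $R=\|\nabla_xL(x_k,\lambda)\|_1$ and $P=P(x_k,\lambda)$. By (4.1), which is not needed if $h_k=0$,

$$\rho R+\lambda^Tc(x_k)\ge\rho R+P-Mh_k(M+R+P)\ge\frac{\rho}{2\varepsilon}(\varepsilon R+P)-M^2h_k\ge\tfrac38\varepsilon\rho.$$

By linear programming duality, $QP(x_k,\rho)$ has a feasible point with $g_k^Td\le-\frac38\varepsilon\rho$. Hence $\Delta\Psi\ge\varepsilon\rho/4>\delta h_k$. The argument applies to every radius in $[\rho,\kappa_1\varepsilon]$, and $\Delta\Psi$ is nondecreasing in the radius. It therefore suffices to show that $x_k+d$ passes at radius $\rho$.

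Let $(h^+,f^+)$ be its pair, and put $D=\sigma\varepsilon\rho/4$. Then

$$f^+\le f_k-\Delta\Psi+M\rho^2\le f_k-\sigma\Delta\Psi\le f_k-D,\qquad h^+\le M\rho^2\le D/4\le u.$$

By (P2), the pair is acceptable to $(h_k,f_k)$. If $r'>r$, then $h^+\le h_k$, and (P1) gives acceptability to all entries.

Suppose that $r'=r$, so that $h^+\le Mr^2$ and $\varepsilon r\le8D/\sigma$. If an entry $j$ satisfies the second condition in (4.3), then (4.2) gives $f_k\le f_j+D/2$, and (P2) applies. If it satisfies the first, then

$$\bar s(h_j)h^+\le\beta(G+D)/(8M).$$

We distinguish two cases.

(1) If $\beta h_js(h_j)\ge4M$, then $\bar s(h_j)=1/h_j$. Since $G+D\le3M$, we get $h^+\le\beta h_j/2$. The right side of (2.1) is therefore at least $f_j+2M\ge f_k\ge f^++\gamma h^+$.

(2) Otherwise $s(h_j)\le4M\bar s(h_j)/\beta$, so $s(h_j)h^+\le(G+D)/2$. Since $j<l$, (P4) gives

$$f^++\gamma h^++s(h_j)h^+\le f_l\le f_j+\beta h_js(h_j).$$

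In both cases (2.1) holds. ∎

Condition (4.3) holds for all sufficiently small $r$, so every descent index is f-type. A feasible iterate that is not a KT point has a descent index for small $\varepsilon$. At an infeasible iterate, the subproblem is inconsistent for small $\rho$. By induction, the inner loop is always finite and all entries have $h_j>0$.

**Lemma 4.5.** *Let $0<\tau\le1$.*

*(1) At most $K/\tau$ entries have $h_j\ge\tau$, and the sum of $\omega(h_j)$ over them is at most $KJ(\tau)$.*

*(2) Let $\eta\ge0$, and suppose that $2M\omega(h_j)\le\eta$ for all entries $j<N$ with $h_j<\tau$. Then the sum $V$ of those reductions $f_k-f_{k+1}$, $k<N$, that are at least $2\eta$ satisfies $V\le KJ(\tau)$.*

*(3) If also $2\eta\le\gamma\nu$, then at most $KJ(\tau)/\nu$ indices $k<N$ have $h_k>\nu$.*

*Proof.* (1) If entries $j<j'$ have violations in $[t,t/\beta)$, then $f_{j'}\le f_j-\gamma t$ by (P3). For $t\le u$, this interval thus contains at most $1+2M/(\gamma t)\le K/t$ entries. Each has $\omega(h_j)\le t\bar s(t)/\beta$. Sum over $t=\tau\beta^{-i}\le u$ and use the monotonicity of $\bar s$.

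(2) Let $k<k'$ be consecutive indices counted in $V$. If no entry lies strictly between them, then $f_{k'}\le f_{k+1}$. Otherwise let $j$ be the first such entry. Then $f_j\le f_{k+1}$, and (4.2) gives $f_{k'}\le f_{k+1}+2M\omega(h_j)$. If $h_j<\tau$, the last term is at most $(f_k-f_{k+1})/2$. No entry is used twice, so telescoping and (1) give $V\le2M+V/2+KJ(\tau)$.

(3) If $k\ge1$ and $h_k>\nu$, then by (P3) either $h_k\le\beta h_{k-1}$ or $f_{k-1}-f_k\ge\gamma h_k\ge2\eta$. The indices in question therefore form chains along which $h$ contracts by the factor $\beta$. Each chain starts at $0$ or at an index of the second kind. A chain starting at $k$ has at most $1+\log(h_k/\nu)/\log(1/\beta)\le Kh_k/\nu$ members. The total is at most $K(u+V/\gamma)/\nu$. ∎

**Theorem 4.6.** *There are constants $K,\kappa>0$ such that the following hold for $0<\varepsilon\le1$.*

*(1) $N_1(\varepsilon)\le K\varepsilon^{-2}J(\kappa\varepsilon^2)$.*

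*(2) If $0<r\le1$ and $\Omega(r^2)\le\kappa\varepsilon r$, then $N_\infty(\varepsilon)\le KJ(r^2)/(\varepsilon r)$. In particular, $N_\infty(\varepsilon)$ is finite for all $\varepsilon$ if $\liminf_{t\downarrow0}\Omega(t)/\sqrt t=0$.*

*(3) If the filter is penalty-like, then $N_\infty(\varepsilon)\le K\varepsilon^{-2}$.*

*Proof.* If $x_k$ is not $\varepsilon$-KT, then $h_k>\nu$ or $k$ is a descent index.

(1) Before the first $\varepsilon$-KT point, every entry has $h_j>\nu$. Apply Lemma 4.5 with $\tau=\nu$ and $\eta=0$. The positive reductions of $f$ sum to at most $KJ(\nu)$, and at most $KJ(\nu)/\nu$ indices have $h_k>\nu$. Moreover, the entries divide the f-type iterations into at most $K/\nu$ blocks of consecutive indices.

Consider a block starting at $l$, and put

$$S=\bar s(\nu)\ge1,\qquad Y_k=\sqrt{S(f_l-f_k)}/\varepsilon.$$

At a descent index in this block, the first condition in (4.3) holds with

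$$r=\min\{\kappa_1\varepsilon,\ \kappa_2\varepsilon\max(1,Y_k)/S\}.$$

If $Y_k\ge S$, then (4.4) gives a reduction of at least $\kappa\varepsilon^2$. Over all blocks, this happens at most $KJ(\nu)/\varepsilon^2$ times.

If $Y_k<S$, then (4.4) gives $Y_{k+1}^2\ge Y_k^2+\kappa\max(1,Y_k)$, so $Y_k$ increases by at least a positive constant. Since $Y_k$ is nondecreasing, this happens at most $KS$ times per block. Finally, $S\le J(\nu)$, which proves (1).

(2) Since $\Omega(r^2)\ge r^2$, we have $r\le\kappa\varepsilon$. Take $\kappa\le\min\{\kappa_1,\kappa_2\}$. Entries with $h_j\le r^2$ satisfy the second condition in (4.3). The others satisfy the first, because $\bar s(h_j)r^2\le\omega(r^2)$. Thus every descent index reduces $f$ by at least $\sigma\varepsilon r/8$.

Put $\tau=r^2$ and $\eta=2M\kappa\varepsilon r$. For small $\kappa$ we have $2\eta\le\min\{\sigma\varepsilon r/8,\gamma\nu\}$. Lemma 4.5(2) and (3) now bound both kinds of indices.

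(3) By (3.1), the bounded sequence $f_k+\mu h_k$ is nonincreasing. An f-type iteration reduces it by at least $\mu(1-\beta)h_k$ if $h_{k+1}\le\beta h_k$. Otherwise (2.1) gives a reduction of at least $(\mu-\beta)h_k$, and $\mu>\beta$. Together with Lemma 4.5(1), this shows that at most $K/t$ iterates have $h_k>t$, for any $t\le1$.

Since $s$ is bounded, Lemma 4.4 applies with $r$ proportional to $\varepsilon$. Each descent index therefore reduces $f$ by at least $\kappa\varepsilon^2$. At most $K\varepsilon^{-2}$ of these indices have $\mu h_{k+1}>\kappa\varepsilon^2/2$. Each of the others reduces $f+\mu h$ by at least $\kappa\varepsilon^2/2$. ∎

The next theorem does not use Assumption 4.3. Its last step adapts a standard trust-region argument [3].

**Theorem 4.7.** *Suppose that $t\,s(t)\to0$ as $t\downarrow0$. In an infinite run with bounded $\{x_k\}$ and $\{B_k\}$, the values $f_k$ converge, $h_k\to0$, and every accumulation point is a KT point or fails MFCQ.*

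*Proof.* Apply (4.2) to the first entry at or after $k$. For $l>k$ this gives

$$f_l\le f_k+2M\sup\{\omega(h_j):j\ge k\text{ is an entry}\},$$

where an empty supremum is zero. The supremum tends to zero by Lemma 4.5(1), so $f_k$ converges. By (P3), $h_{k+1}\le\max\{\beta h_k,(f_k-f_{k+1})/\gamma\}$. Hence $h_k\to0$.

Suppose that an accumulation point $\bar x$ satisfies MFCQ and is not a KT point. Enlarge $M$ so that (4.1) holds near $\bar x$. There, multipliers with bounded $\|\nabla_xL\|_1+P$ are bounded. This residual is consequently bounded away from zero near $\bar x$, since a limit of multipliers would otherwise make $\bar x$ a KT point. So there are $\varepsilon,b>0$ such that every large $k$ with $\|x_k-\bar x\|\le2b$ is a descent index.

For these indices, (4.4) and $f_k-f_{k+1}\to0$ eventually give

$$\|x_{k+1}-x_k\|\le2\rho_k\le8(f_k-f_{k+1})/(\sigma\varepsilon).$$

Start from a sufficiently late iterate within $b$ of $\bar x$. Summing this inequality shows that all later iterates stay within $2b$ of $\bar x$. No further entry is then created, so Lemma 4.4 holds with one fixed $r>0$ at all later iterations. This contradicts the convergence of $f_k$. ∎

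### 4.3 Restoration and Local Convergence

A tilted filter forbids some feasible points. The following observation gives the restoration phase an acceptable target, at the cost of storing one point.

**Proposition 4.8.** *Suppose that for each $x$ with $h(x)\le u$ there is a feasible point $z(x)$ with $f(z(x))\le f(x)+\Lambda h(x)$, and that $\beta s(u)\ge\Lambda$. If the entry $j$ minimizes $f_j+\beta h_js(h_j)$, then $z(x_j)$ is acceptable to all entries.*

*Proof.* We have $f(z(x_j))\le f_j+\beta h_js(h_j)$. Apply (P4) to each entry. ∎

If $\Lambda$ is unknown, one can empty the filter and double $s$ whenever $z(x_j)$ is rejected. Such restarts cease once $\beta s(u)\ge\Lambda$.

The second step removes the Maratos effect without any loosening of the angle. The mechanism is that of the watchdog technique [2].

**Theorem 4.9.** *Let $\mathcal I=\emptyset$ and $\delta>0$, and let Step 4 be used. Suppose that an infinite run converges to a KT point $x^*$ with independent constraint gradients, at which the second-order sufficient condition holds with multiplier $\lambda^*$. If $B_k\to\nabla^2_{xx}L(x^*,\lambda^*)$ and $\beta s(u)>\|\lambda^*\|$, then every sufficiently late iteration consists of one or two full SQP steps, and the convergence is Q-superlinear.*

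*Proof.* Put $e_k=\|x_k-x^*\|>0$ and $f^*=f(x^*)$. We use two standard facts [12, Chapters 17–18]. First, the full steps satisfy $x_k+d-x^*=o(e_k)$ and $\hat d=o(e_k)$, so they solve the subproblems of radius $\rho^0$. Second, $L(x,\lambda^*)+C\|c(x)\|_2^2$ grows quadratically at $x^*$ for large $C$.

Fix $m$ with $\|\lambda^*\|<m<\beta s(u)$. By the second fact, there are $b>0$ and $k_0$ such that

$$f_j-f^*+mh_j\ge b(e_j^2+h_j)\qquad(j\ge k_0).\tag{4.5}$$

For $z=x_k+d+\hat d$, Taylor expansion of $c$ and $L(\cdot,\lambda^*)$ gives

$$h(z)=o(e_k^2),\qquad f(z)=f^*+o(e_k^2),\qquad\Delta\Psi=f_k-f^*+o(e_k^2).$$

If $\Delta\Psi>\delta h_k$, then $(1+m/\delta)\Delta\Psi\ge be_k^2/2$ for large $k$. Hence $f_k-f(z)\ge\sigma\Delta\Psi$.

Consider an entry $j<k_0$. If $s(h_j)$ is finite, then (2.1) and (4.5) give $f^*<f_k+s(h_j)h_k\le f_j+\beta h_js(h_j)$ for large $k$. So this entry accepts all pairs near $(0,f^*)$. The same is clear if $s(h_j)=\infty$.

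Now take a large $k$ such that $e_k\le e_j$ for $k_0\le j\le k$, and consider such a $j$. If $mh_j\le be_j^2/2$, then $f_j-f^*\ge be_k^2/2$, and $z$ is acceptable to $(h_j,f_j)$ by (P2). Otherwise $h(z)$ and $f(z)-f^*$ are $o(h_j)$, uniformly in $j$. The right side of (2.1) is then at least $f_j+mh_j\ge f^*+bh_j$, so $z$ is again acceptable.

Thus $x_k+d$ or $z$ is accepted at the first radius, and $e_{k+1}=o(e_k)$. The index $k+1$ has the same minimality property, and induction completes the proof. ∎

## 5. Worst-Case Examples

All examples have one equality constraint and the form

$$c(\xi,\zeta,y)=y-\psi(\xi,\zeta),\qquad f=\Phi(\xi,\zeta)-c,\tag{5.1}$$

with $\Phi,\psi\in C^\infty$. Inequality (4.1) holds everywhere. The only possible KT multiplier is $-1$, and $L(\cdot,-1)=\Phi$. Unless stated otherwise, $B_k$ is the exact Hessian $\nabla^2\Phi(x_k)$. It is positive semidefinite at all iterations described, although its reduced part may be nearly singular or singular. On the linearized constraint,

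$$\Psi(d)=c(x_k)+\nabla\Phi(x_k)^Td+\tfrac12d^TB_kd.\tag{5.2}$$

None of the iterations described calls the restoration phase.

### 5.1 The Number of Iterations

As in [1], we prescribe the iterates and then interpolate. Take knots $\xi_k$ with gaps $\ell_k\le1$, and smooth pieces $\Phi_k,\psi_k$. On the strip $\xi_k\le\xi\le\xi_{k+1}$, put

$$\Phi=\Phi_k+H\big((\xi-\xi_k)/\ell_k\big)(\Phi_{k+1}-\Phi_k),$$

and define $\psi$ likewise. Here $H$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. Add a constant piece at distance $1$ beyond each end. Replace $\zeta$ by a fixed smooth function with compact support that equals $\zeta$ on $[-4\rho^0,4\rho^0]$.

In each application below, $\Phi_k$ and the first two derivatives of $\Phi_k,\psi_k$ are uniformly bounded on the adjacent strips. Consecutive pieces differ by $O(\ell_k^2)$, and their gradients by $O(\ell_k)$. Hence $\Phi$ and the first two derivatives of $\Phi,\psi$ are uniformly bounded. Assumptions 4.2 and 4.3 then hold on all of $\{h\le u\}$, with $M$ independent of $\varepsilon$ and of the number of knots.

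Suppose that the filter is proper. Choose $a\in(0,\beta/2)$ and $t_0\in(0,1]$ such that

$$\mu\le(\beta-2a)s(t),\qquad 1/s(t)-1/s(0)\le a/4\qquad(0<t\le t_0).$$

Put $q=a/8$. Let $w(t)$ be either $\omega(t)$ or $t$, and put $v(t)=aw(t)+\mu t$. A finite set $\mathcal L\subset(0,t_0]$ is a *ladder* if any two members $t'<t$ satisfy $t'\le qt$ and $w(t')\le w(t)/2$. The next lemma shows that its levels do not obstruct one another.

**Lemma 5.1.** *Let $t,t'\in\mathcal L$ and $U\le U'$, with $U\le U'-2t$ if $t=t'$. Then $(t,U-v(t))$ and all pairs $(0,F)$ with $F\le U'$ are acceptable to $(t',U'-v(t'))$. Also, $(t,U-v(t))$ is acceptable to $(0,F)$ whenever $F\ge U-aw(t)$.*

*Proof.* We have $v(t')\le(\beta-a)t's(t')$. Thus every pair with $h\le at'$ and $f+\gamma h\le U'$ is acceptable. This covers $(0,F)$ and the case $t<t'$. The case $t=t'$ follows from (P2).

If $t>t'$, then $\mu<2$ and $w(t)\ge t$ give $v(t')\le\frac34aw(t)$. Therefore

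$$U-v(t)+\gamma t+t/s(t')\le U-\tfrac34aw(t)\le U'-v(t'),$$

which implies (2.1). The last assertion follows from the definition of $\mu$. ∎

For $w=\omega$ and $\tau\le t_0$, build a ladder $\mathcal L_\tau$ from the grid $\tau q^{-i}\le t_0$. Keep $\tau$ and, moving upward, keep each level whose $\omega$ is at least twice that of the last level kept.

Every grid level $t$ then satisfies $\omega(t)\le2\omega(t')$, where $t'$ is the largest kept level not exceeding $t$. Summing a geometric series gives $\sum_{\rm grid}\bar s(t)\le4\sum_{\mathcal L_\tau}\bar s(t)$. Since $\bar s$ is nonincreasing, we obtain

$$\sum_{t\in\mathcal L_\tau}\bar s(t)\ge\kappa J(\tau),\qquad\max_{t'\in\mathcal L_\tau,\ t'\le t}\omega(t')\ge\frac q2\,\omega(t)\quad(\tau\le t\le t_0).\tag{5.3}$$

**Theorem 5.2.** *Let the filter be proper and $M$ sufficiently large. For all small $\varepsilon$,*

$$N_1(\varepsilon)\ge\kappa\varepsilon^{-2}J(K\varepsilon^2).$$

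*Even with $B_k=I$ for all $k$, the worst case is at least $\kappa\varepsilon^{-2}\log(1/\varepsilon)$.*

*Proof.* Put $\Delta=3\varepsilon^2$, $\tau=\Delta/\min\{a,\gamma\}$ and $w=\omega$. A *loop of level $t$ at height $U$* is the following sequence of pairs, starting from $(0,U)$:

1. Make $\lfloor aw(t)/\Delta\rfloor$ steps with $h=0$, each lowering $f$ by $\Delta$.
2. Step to $(t,U-v(t))$.
3. Step back to $(0,U)$.

Descend through the pairs $(0,-i\Delta)$, $0\le i\le1/\Delta$. At the $i$th pair, insert one loop for each $t\in\mathcal L_\tau$ such that $\lceil2t/\Delta\rceil$ divides $i$. By Lemma 5.1 and (P2), every pair is acceptable to its predecessor and to all earlier pairs with $h>0$. Every step from a pair with $h=0$ lowers $f$ by at least $\Delta$.

There are at least $1/(3t)$ loops of level $t$, each with at least $a\omega(t)/(2\Delta)$ steps. By (5.3), the total length is at least $\kappa J(\tau)/\varepsilon^2$.

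To realize this bounded sequence $(h_k,f_k)$, take $\xi_k=k$, $\zeta_k=(-1)^k\varepsilon$ and

$$\psi_k=-\sum_{i\le k}h_i,\qquad\Phi_k=f_k+h_k-\Delta+\varepsilon^2(\xi-k-1)^2+\tfrac12(\zeta-\zeta_{k+1})^2.\tag{5.4}$$

The point $x_k=(k,\zeta_k,\psi_k+h_k)$ has the pair $(h_k,f_k)$. By (5.2), the unique solution of $QP(x_k,\rho^0)$ is $x_{k+1}-x_k$, and $\Delta\Psi=\Delta-h_k$. So the entries are exactly the indices with $h_k>0$, and every first trial point passes. Finally, $\nabla c(x_k)=(0,0,1)^T$ and $|\partial f/\partial\zeta|=2\varepsilon$ at $x_k$. Hence no $x_k$ is $\varepsilon$-KT.

For $B_k=I$, take $w(t)=t$ and $\tau=32\varepsilon^2/a$, and use the whole grid as the ladder. Keep the formula for $\psi_k$, and use the pieces $\Phi_k=f_k+h_k-\ell_k(\xi-\xi_k)$. The step in $\xi$ is then $\ell_k$, and

$$\Delta\Psi=\tfrac12\ell_k^2-h_k-\tfrac12h_k^2.$$

Give the steps that lower $f$ by $\Delta$ the length $2\varepsilon$, and make only $\lfloor at/(2\Delta)\rfloor$ of them in each loop. Follow them by steps of lengths $4\varepsilon,8\varepsilon,\dots,\ell$, where $at/8<\ell^2\le at/2$. All but the last of these keep $h=0$ and lower $f$ by $\ell_k^2/2$, for a total of at most $at/12$. The last goes to $(t,U-v(t))$ and lowers $f$ by at least $5at/12\ge\ell^2/2$. The return step has length $\ell$ and $\Delta\Psi<0$.

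All tests hold as before. The pieces meet the interpolation conditions because $\ell_{k+1}\le2\ell_k$ and $t=O(\ell^2)$. No iterate is $\varepsilon$-KT, since $\ell_k\ge2\varepsilon$. There are at least $\kappa\log(1/\varepsilon)$ levels, and each contributes at least $a/(12\Delta)$ iterations. ∎

Omitting the loops gives $N_1(\varepsilon)\ge\kappa\varepsilon^{-2}$ for every angle function.

### 5.2 The Two Thresholds

**Theorem 5.3.** *If $\liminf_{t\downarrow0}\Omega(t)/\sqrt t>0$, then $N_\infty(\varepsilon)=\infty$ for all sufficiently large $M$ and small $\varepsilon$.*

*Proof.* The hypothesis implies $s(0)=\infty$, so the filter is proper. Put $p=1/(6\rho^0)$ and fix a small $b_0>0$.

For each radius $\rho=2^{-i}\rho^0\ge b_0$, the hypothesis provides a level $t\le\min\{p\rho^2,t_0\}$ with $\omega(t)\ge\kappa\rho$. Let $\tau$ be the least of these finitely many levels. Perform one loop at height $0$ for each member of $\mathcal L_\tau$. Realize the loops by (5.4), with $\varepsilon$ replaced by a number so small that $\Delta\le\min\{a,\gamma\}\tau$. By (5.3), for each of these radii there is now an entry $j$ with

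$$h_j\le p\rho^2,\qquad f_j\le-\kappa_3\rho,\tag{5.5}$$

where $\kappa_3>0$ is independent of $b_0$.

The loops end at a point $x_N$ with pair $(0,0)$. Write $Z=\zeta-\zeta_N$. At the last knot use the pieces $(\xi-N)^2-2\varepsilon Z$ for $\Phi$ and $\psi_N+pZ^2$ for $\psi$, where $6\varepsilon<\kappa_3$.

Put $b_i=3^ib_0$, and suppose that $b_i\le1$ and $pb_i^2\le\nu$. Assume inductively that $x_{N+i}$ has $\xi=N$, $|Z|\le b_i$ and $h\le pb_i^2$. For every $\lambda$,

$$\|\nabla_xL\|_1=|2\varepsilon-2pZ(1+\lambda)|+|1+\lambda|\ge2\varepsilon.$$

Thus $N+i$ is a descent index, and the iteration is f-type.

At any radius $\rho>b_i$, both the first and the second QP step have $\xi$-component $0$ and $\zeta$-component $\rho$. Indeed, the resulting $y$-components are at most $5p\rho^2<\rho$ in absolute value. Both trial points have $h=p\rho^2$ and $f\ge-6\varepsilon\rho$, so they are rejected by (5.5) and (P3). The accepted radius is therefore at most $b_i$. This gives the induction hypothesis for $i+1$.

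As $b_0\to0$, the number of these iterates tends to infinity, while $M$ and $\varepsilon$ stay fixed. ∎

**Theorem 5.4.** *If $t\,s(t)\not\to0$ as $t\downarrow0$, there is a problem (5.1) and a run with bounded iterates and bounded exact Hessians that accumulates at a feasible point which satisfies MFCQ and is not a KT point.*

*Proof.* Choose $R>0$ and positive numbers $t_j$, $j\ge1$, such that

$$\beta t_js(t_j)\ge4R,\qquad t_{j+1}\le\beta t_j/2,\qquad t_j\le\min\{R/3,2^{-j^2}\}.$$

Put $\zeta_j=2^{-j}$ and $\phi_j(\zeta)=\phi(2^{j+2}(\zeta-\zeta_j))$, where $\phi$ is smooth, supported in $(-1,1)$, and equal to $1$ near $0$. The supports of the $\phi_j$ are disjoint. Define

$$\psi=0,\qquad\Phi=\tfrac12\sum_jt_j\phi_j(\zeta)\big[(\xi-1)^2+(\zeta-\zeta_{j+1})^2\big]\qquad(\xi\le\tfrac13),$$

$$\psi=\sum_jt_j\phi_j(\zeta),\qquad\Phi=R\xi^2+\tfrac12\sum_jt_j\phi_j(\zeta)(\zeta-\zeta_j)^2\qquad(\xi\ge\tfrac23),$$

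and join the two definitions by a partition of unity in $\xi$. The decay of $t_j$ makes both functions $C^\infty$.

Put $A_j=(0,\zeta_j,t_j)$ and $C_j=(1,\zeta_j,0)$. Both points have violation $t_j$, and

$$-t_j\le f(A_j)<0,\qquad f(C_j)=R+t_j.$$

By (5.2), the first QP step leads from $A_j$ to $C_{j+1}$ with $\Delta\Psi=f(A_j)<0$. It leads from $C_j$ to $A_j$ with $\Delta\Psi=R+t_j$.

Start at $A_1$. For $i\le j$, both $C_{j+1}$ and $A_{j+1}$ satisfy $h\le\beta t_i/2$ and

$$f+\gamma h\le R+2t_{j+1}\le f(A_i)+2R.$$

They are therefore acceptable to $A_i$. Moreover, $A_j$ is acceptable to $C_j$ by (P2), and that step reduces $f$ by at least $\Delta\Psi$. Hence the run is $A_1,C_2,A_2,C_3,\dots$.

The points $C_j$ converge to the feasible point $(1,0,0)$. There $\nabla f=(2R,0,-1)^T$ and $\nabla c=(0,0,1)^T$, so it is not a KT point. ∎

Theorem 4.17(3) of [11] asserts that all accumulation points are KT points or fail MFCQ, with $\theta=\pi/4$ for small $h$. In the example above, all violations can be made small and every first trial point is accepted. So that assertion does not follow from boundedness of the matrices. We make no claim about the particular BFGS matrices used in [11].

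Table 5.1 collects the consequences of Theorems 4.6, 4.7 and 5.2–5.4 for large $M$ and small $\varepsilon$. The one-sided bound in its third row is not claimed to be sharp.

**Table 5.1**

| Slope near $h=0$ | $N_1(\varepsilon)$ | $N_\infty(\varepsilon)$ | All accumulation points satisfying MFCQ are KT |
|---|---|---|---|
| penalty-like | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | guaranteed |
| proper and bounded | $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ | guaranteed |
| $s\asymp h^{-\alpha}$, $0<\alpha<\frac12$ | $\Theta(\varepsilon^{-2-2\alpha})$ | $O(\varepsilon^{-2/(1-2\alpha)})$ | guaranteed |
| $s\asymp h^{-\alpha}$, $\frac12\le\alpha<1$ | $\Theta(\varepsilon^{-2-2\alpha})$ | $\infty$ | guaranteed |
| $s\ge\kappa/h$, including $\theta=\pi/4$ | $\Theta(\varepsilon^{-4})$ | $\infty$ | can fail |

## References

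[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **20** (2010), 2833–2852.

[2] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Programming Study*, **16** (1982), 1–17.

[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[4] F.E. Curtis and J. Nocedal, Flexible penalty functions for nonlinear constrained optimization, *IMA J. Numer. Anal.*, **28** (2008), 749–769.

[5] F.E. Curtis, M.J. O'Neill and D.P. Robinson, Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization, arXiv:2112.14799.

[6] F.E. Curtis, D.P. Robinson and M. Samadi, Complexity analysis of a trust funnel algorithm for equality constrained optimization, *SIAM J. Optim.*, **28** (2018), 1533–1563.

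[7] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, **91** (2002), 239–269.

[8] R. Fletcher, S. Leyffer and Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, **13** (2002), 44–59.

[9] C.C. Gonzaga, E. Karas and M. Vanti, A globally convergent filter method for nonlinear programming, *SIAM J. Optim.*, **14** (2003), 646–669.

[10] E.W. Karas, A.P. Oening and A.A. Ribeiro, Global convergence of slanting filter methods for nonlinear programming, *Appl. Math. Comput.*, **200** (2008), 486–500.

[11] D. Li, A new SQP-filter method for solving nonlinear programming problems, *J. Comput. Math.*, **24** (2006), 609–634.

[12] J. Nocedal and S.J. Wright, Numerical Optimization, 2nd ed., Springer, New York, 2006.

[13] S. Ulbrich, On the superlinear local convergence of a filter-SQP method, *Math. Program.*, **100** (2004), 217–245.

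[14] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: local convergence, *SIAM J. Optim.*, **16** (2005), 32–48.
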